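# k-Commodity Integer Network Synthesis with Arbitrary Scenarios: The Additive Error Is $\Theta(\sqrt{k}\,n^{3/2})$ for $\log n\le k\le n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the following problem. We are given $n$ nodes and a list of scenarios, each consisting of at most $k$ source-sink pairs with integer flow requirements. Any two nodes may be joined, and we seek integer edge capacities of minimum sum such that every scenario can be routed. We present a randomized polynomial algorithm whose solution exceeds the continuous optimum by $O(\sqrt{\min\{k,n\}}\,n^{3/2})$ and routes every scenario with integer flows. For every $k\ge5$, we show that this bound is best possible within a factor $O((1+(\log n)/k)^2)$. This holds for the gap between the integer and continuous optima and, unless NP = RP, for the additive error of any polynomial algorithm. Both quantities are thus determined up to a constant factor for $k\ge\log n$, and up to a factor $O(\log^2 n)$ for $5\le k<\log n$. For $k=2,3,4$ we obtain the upper bound only.

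*Key words:* Multicommodity Flow, Network Synthesis, Integer Rounding, Discrepancy

## 1. Introduction

The network synthesis problem of Gomory and Hu [9] and Mayeda [17] asks for an undirected network of least total capacity that meets given pairwise flow requirements one at a time. Its integer version is treated in [7,20]. The integer optimum exceeds the continuous one by $O(n)$, and by less than 1 if the largest requirement at every node exceeds 1. The latter fact is known as the *integer rounding property*.

Two extensions to simultaneous flows have been studied. Kabadi, Chandrasekaran and Nair [15] take two requirement matrices and ask that any entry of the first be met together with any entry of the second. They find a solution within 3 of the integer optimum. Hassin and Levin [12] take one matrix and ask that any two distinct entries be met together. For 0/1 requirements they solve the continuous and integer versions, and give a 7/6-approximation when the flows must also be integral. It is remarked in [15] that neither problem appears to contain the other.

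The two problems differ only in which requirements may occur together. In this paper we leave that choice to the input, and ask how much of the integer rounding property survives. This gives the *$k$-commodity scenario network synthesis problem* ($k$-SNSP):

*We are given a set $N$ of $n$ nodes and a list of scenarios. A scenario consists of at most $k$ commodities, each with a source, a sink and a non-negative integer requirement. Assign non-negative integer capacities $c(u,v)$ to the pairs of nodes so that (i) in each scenario, all the requirements can be routed simultaneously; and (ii) the sum $\|c\|$ of the capacities is minimum.*

For $k=1$ this is the problem of [7,20], and for $k=2$ it contains those of [12,15]. The continuous version is a linear program that goes back to [10]. With general edge costs it is studied as robust network design with dynamic routing [1].

We write $z^*$ for the continuous optimum, $OPT$ for the optimum of $k$-SNSP, and $OPT^I$ for the optimum when the flows must be integral as well. Thus $z^*\le OPT\le OPT^I$. Rounding every capacity up gives $OPT\le z^*+\binom n2$, and we know of no earlier bound of order $o(n^2)$ that holds for all scenario lists with $k\geq 3$. With $\kappa=\min\{k,n\}$, our results are as follows.

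* For every $k$, a solution with integer flows and value $z^*+O(\sqrt\kappa\,n^{3/2})$ can be found in expected polynomial time. So can one of value $(1+\varepsilon)z^*+O(n(\kappa+\log n)/\varepsilon)$, for any $0<\varepsilon\le1$ (Theorem 13).
* For every $k\ge5$ and large $n$, there are instances with $OPT-z^*=\Omega(\Phi)$, where
$$\Phi=\Phi(n,k)=\frac{\sqrt\kappa\;n^{3/2}}{(1+(\log n)/k)^2}.$$
Unless NP = RP, no polynomial algorithm has an additive error below a certain constant multiple of $\Phi$ (Theorem 11).

So the exponent of $n$ in the worst-case gap is 1 for one commodity and $3/2$ for every fixed $k\ge5$. The lower bound does not cover $k=2,3,4$. In particular, it says nothing about the special scenario lists of [12,15].

Our algorithm is related to additive cut sparsification [3,5]. Cuts decide feasibility for two commodities [13] but not for more, so we must control all metrics induced by $\ell_\infty^\kappa$. Sparsifiers for sums of norms [14] control such metrics, but they use real weights and lose logarithmic factors.

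Our lower bound amplifies set splitting by signed sums, an idea taken from the work of Charikar, Newman and Nikolov [6] on discrepancy. The main new difficulty is that all edges are available at the same cost, so an integer solution need not resemble the continuous one. We overcome this with $O(\log n)$ extra nodes whose capacities grow geometrically, as in threshold functions of exponentially small margin [8].

Section 2 collects three results on multicommodity flows. Section 3 constructs a special class of instances, and Section 4 proves the lower bound for them. Section 5 presents the algorithm for the general case.

## 2. Preliminary Results on Multicommodity Flows

Let $c$ be any function on pairs of nodes. For disjoint sets $X,Y$, we write $c(X,Y)$ for its sum over the pairs between $X$ and $Y$, and $c[X]$ for its sum over the pairs inside $X$. The *degree* of $v$ is $c(v)=c(v,N-v)$. Logarithms are to base 2, and all implied constants are absolute.

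The first lemma is a form of Lemmas 1 and 5 of [15].

**Lemma 1** *Adding nodes that occur in no scenario changes none of $z^*$, $OPT$ and $OPT^I$.*

**Proof.** The new nodes may be left isolated. Conversely, identifying them with an old node preserves every routing and does not increase the total capacity. ■

If we merge the commodities that have a common source, a scenario is described by $\kappa$ integer supply vectors $b^1,\dots,b^\kappa$, each of sum zero. By path decomposition, (integer) flows for these vectors yield (integer) flows for the original commodities. The next lemma is the usual duality theorem for multicommodity flows [18].

**Lemma 2** *A network $c$ routes $b^1,\dots,b^\kappa$ if and only if, for every $\pi:N\to\mathbb Z^\kappa$,*
$$\sum_{h,v}b^h_v\pi^h_v\le\sum_{\{u,v\}}c(u,v)\,\|\pi_u-\pi_v\|_\infty .$$

**Proof.** The routable tuples of supply vectors form a compact convex set whose support function is the right side. By continuity and homogeneity, it suffices to consider integer $\pi$. ■

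The third lemma uses the rounding method of Beck and Fiala [4].

**Lemma 3** *Let $c$ be an integer network and let $o\in N$. Add $3\kappa$ to $c(o,v)$ for each $v\ne o$. The new network routes with integer flows every scenario that $c$ routes.*

**Proof.** Take a routing in $c$. Use one variable for each edge, direction and commodity, and one slack variable for each edge. These satisfy a capacity equation for each edge and a balance equation for each node and commodity.

Suppose that $t>0$ variables are fractional, and hold the others fixed. Discard every balance equation with at most four fractional variables. Each variable occurs in at most two balance equations, so at most $2t/5$ of these remain. A capacity equation that has a fractional variable has at least two, so there are at most $t/2$ such equations. Since $2t/5+t/2<t$, we can move the fractional variables, preserving all these equations, until one becomes an integer. Repeat this until all are integers.

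Every variable stays between its original floor and ceiling. The final error in a discarded equation is therefore an integer of absolute value less than 4. Route these errors along the edges at $o$, using at most 3 units per edge and commodity. ■

## 3. A Special Class of Instances

Throughout Sections 3 and 4, $k\ge5$. We first define a system of equations, then a network $c$, and finally a list of scenarios that $c$ routes.

### The equations

We use the following bounded-occurrence form of a theorem of Guruswami [11], proved in [19, Lemma 3.2].

**Theorem 4** *There is a constant $\beta>0$ with the following property. Given a family of 4-element subsets of $\{1,\dots,\nu\}$, with each element in at most three sets, it is NP-hard to distinguish between these cases:*

*(yes) some $z\in\{\pm1\}^\nu$ has sum zero on every set;*

*(no) every $z\in\{\pm1\}^\nu$ has non-zero sum on at least $\beta\nu$ sets.*

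Taking disjoint copies preserves both cases, so we assume that $\nu$ is even and large. Let $L=\{1,\dots,\nu\}\times\{+,-\}$, and call $\{j^+,j^-\}$ a *couple*. A *constraint* is a pair $(X,Y)$ of disjoint subsets of $L$. Its *defect* at a vector $f\in\mathbb R^L$ is $f(X)-f(Y)$. We use two kinds of constraints:

(a) $(C\times\{+\},\,C\times\{-\})$, for each set $C$ of the family;

(b) (couple $j$, couple $j'$), for each edge $jj'$ of a bounded-degree expander on $\{1,\dots,\nu\}$. Such an expander can be built in polynomial time [2].

Colour the constraints greedily with $O(1)$ colours so that those of one colour have disjoint supports. Each colour leaves an even number of couples uncovered. Pair these off by further constraints of form (b), so that the supports of each colour partition $L$.

Let $D(f)$ be the sum of the absolute defects of all the constraints. It vanishes on constant vectors. In the yes case, it also vanishes on the 0/1 vector $f(j^\pm)=(1\pm z_j)/2$ and on its complement.

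**Lemma 5** *There is a constant $\gamma_1>0$ such that, in the no case, every non-negative integer $L\times L$ matrix satisfies*
$$\sum_{\text{rows }f}D(f)+\sum_{\text{columns }f}D(f)+\bigl|\text{sum of all entries}-2\nu^2\bigr|\ \ge\ \gamma_1\nu^2 .$$

**Proof.** We start with two facts about a non-negative integer vector $f$.

First, fix $r\ge1$, and suppose that $\{f(j^+),f(j^-)\}=\{0,r\}$ for all but $\beta\nu/6$ indices $j$. The positions of the non-zero entries define signs $z_j$. At least $\beta\nu/2$ sets have non-zero sum and avoid the exceptional indices. Hence $D(f)\ge\beta\nu$.

Second, put $f_j=f(j^+)+f(j^-)$, and let $\rho(f)$ be the mean of the $f_j$. Edge expansion gives
$$\sum_j|f_j-\rho(f)|=O(D(f)).\tag{1}$$

Suppose the lemma fails. Then there is a sequence of no instances and matrices along which the left side is $o(\nu^2)$. Below, "almost all" means all but a fraction tending to zero.

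Almost all rows and columns have $D(f)=o(\nu)$. For these, (1) shows that $\rho(f)$ is within $o(1)$ of an integer, which we call the *value* of $f$, and that $f_j$ equals the value for almost all $j$. By the first fact, the value is not 1.

The sum of $\rho(f)$ over all rows is $2\nu+o(\nu)$. Summing (1) over the rows shows that, for almost all $j$, the two columns of couple $j$ have total $2\nu+o(\nu)$. Their values must then be 0 and 2. Thus almost every couple contains a column of value 0, and these columns have total $o(\nu^2)$.

By symmetry, $\nu-o(\nu)$ rows have value 2. One of them has total $o(\nu)$ in the columns of value 0. In this row, almost every couple has entries $\{0,2\}$, contrary to the first fact. ■

Set
$$p=\min\{\lfloor (k-1)/2\rfloor,\lfloor\nu/4\rfloor\},\qquad d=\lceil\nu/p\rceil,\qquad \tau=10^4d.$$
The next lemma is standard.

**Lemma 6** *Let $\omega^1,\dots,\omega^\tau$ be independent uniform vectors in $\{\pm1\}^d$. With probability at least $4/5$, every $x\in\mathbb R^d$ satisfies*
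$$\frac1\tau\sum_i|\langle\omega^i,x\rangle|\ \ge\ \frac{\|x\|_1}{2\sqrt d}.\tag{2}$$

**Proof.** For $\|x\|_2=1$, the left side has expectation at least $1/\sqrt2$ by Khintchine's inequality [21]. By symmetrization and contraction [16], its largest deviation from its expectation, over all such $x$, has mean at most $4\sqrt{d/\tau}=0.04$. With probability at least $4/5$, this deviation is at most $0.2$. Finally, $\|x\|_2\ge\|x\|_1/\sqrt d$. ■

Divide the constraints of each colour into $p$ non-empty groups of size at most $d$. The union of the supports in a group is a *block*. It has at most $8d$ elements, and the blocks of one colour partition $L$.

For each group and each $i\le\tau$, interchange the two sides of its $j$th constraint whenever $\omega^i_j=-1$. Then take the union of the left sides and the union of the right sides. This gives a partition $(X,Y)$ of the block with $|X|=|Y|$, which we call its $i$th *test*. Applying (2) to the vector of defects in each group, we get
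$$\frac1\tau\sum_{\text{all tests }(X,Y)}|f(X)-f(Y)|\ \ge\ \frac{D(f)}{2\sqrt d}.\tag{3}$$

### The network

Let $U$ and $W$ be copies of $L$, and put $c(u,w)=1/2$ for all $u\in U$ and $w\in W$.

For each test $(X,Y)$, regarded as lying in $W$, add four *selectors* $x,y,x',y'$. Join $x$ and $x'$ to every node of $X$, and join $y$ and $y'$ to every node of $Y$, with capacity $\nu/2$. Let $W_1$ and $W_2$ be the sets of unprimed and primed selectors. Construct $U_1$ and $U_2$ from $U$ in the same way.

We call the nodes and edges defined so far *inner*. The set $V$ of inner nodes has size $\Theta(\nu)$ and consists of six *classes* $U,U_1,U_2,W,W_1,W_2$. No edge lies inside a class. Every inner edge has exactly one end in $A_0=W\cup U_1\cup U_2$.

Let $\mathcal A$ be the family of the 64 unions of classes, and write $\bar A=V-A$. Let $K$ be the largest degree in the inner network. Put
$$m=\lceil\log|V|\rceil+4,\qquad q=1+m/k.$$

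We now add a *frame* $F$. It consists of two *poles* $S,T$ and of pairs of *leaves* $(s_i,t_i)$. Each pair has a weight function $\alpha_i$ on $V$.

* There is a *small* pair $i=(A,j,a)$ for each $A\in\mathcal A$, $1\le j\le m$ and $a\in\{1,2\}$. Its weight is $3^jK$ on $A$ and $K$ on $\bar A$.
* There are two *large* pairs, each of constant weight $2M$, where $M=|V|\max_v\bigl(K+\sum_{i\text{ small}}\alpha_i(v)\bigr)$.

For $v\in V$, put $c(s_i,v)=c(t_i,v)=\alpha_i(v)$. Join $s_i$ to $S$ and $t_i$ to $T$ with capacity $\alpha_i(V)$. We call these edges *pins*.

Put $c(S,v)=3M$, increased by the inner degree of $v$ if $v\in U_1\cup W_1$. Put $c(T,v)=3M$, increased by the inner degree of $v$ if $v\in U_2\cup W_2$. All other capacities are zero. The two *halves* of the frame are $P=\{S\}\cup\{s_i\}$ and $P'=\{T\}\cup\{t_i\}$.

In the yes case we also define an integer network $c^z$. It differs from $c$ only between $U$ and $W$, where $c^z(u,w)$ is 1 if the 0/1 vector given by $z$ takes the same value at $u$ and $w$, and is 0 otherwise. The networks $c$ and $c^z$ have the same degrees and the same totals between classes. In both, every row and column of the $U\times W$ matrix has $D=0$.

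### The scenarios

We specify each scenario by a routing, the requirements being the amounts sent. Call a set $Z$ *tight* if, in some scenario, the total requirement separated by $Z$ equals $c(Z,N-Z)$. This is the case when all the edges leaving $Z$ are saturated and no path uses two of them.

**Type 1.** There is one commodity, from $S$ to $T$. Regard each leaf, together with its pin, as extra capacity between its pole and the inner nodes. Send $3M+\sum_i\alpha_i(v)$ from $S$ to $T$ through each $v\in V$. In addition, send $\nu/2$ along $S,x,v,x',T$ for every unprimed selector $x$, its primed twin $x'$, and every inner neighbour $v$ of $x$.

This saturates all the edges except those between $U$ and $W$. A pole together with any set of its own leaves is tight.

**Type 2.** Divide $F$ into $O(q)$ *batches*. Each pole and each large leaf is a batch by itself. Every other batch consists of at most $\lfloor k/4\rfloor$ small leaves from one half. There is a scenario for each union $Z$ of one or two batches that contains no pin.

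A leaf in $Z$ sends its whole degree to its pole, along its pin and through the inner nodes. If $Z$ does not contain two large leaves from one half, this loads each edge between the pole and $V$ by at most $3M$. If it does, the second of them instead sends the flow on its edges to $V$ to the opposite pole.

A pole in $Z$ sends its whole degree to its two large leaves. Their pins carry flow directly. The remainder reaches each $v\in V$ in an amount at most $4M$, which the two leaves can accept.

These routings use disjoint edges for the two halves, and have at most $k$ commodities. The set $Z$ is tight, and so is each single node of $Z$.

**Type 3.** There is a scenario for each of the following sets $Z$:

* one inner node, alone or with one small leaf;
* a selector and a node of its block;
* the *mixed sets*, defined next.

Fix a colour and one of $U,W$. In each block, number the $4\tau$ selectors and number the nodes. Label the $p$ blocks by distinct non-zero vectors $h$ in a binary vector space of size at most $2p$. A mixed set is given by numbers $i,j$ and a vector $\zeta$. It contains the $i$th selector of each block with $\langle h,\zeta\rangle=1$, and the $j$th node, if there is one, of each block with $\langle h,\zeta\rangle=0$.

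Every node of $Z$ saturates its edges to $N-Z$ with flow destined for $T$. Flow that enters an inner node continues on its edge to $T$, loading that edge by at most $M$. Flow that enters a leaf continues on its pin. At most $8M|Z|$ units thus arrive at $S$. They are forwarded on paths $S,v,T$ with $v\in V-Z$, each of which has room for $2M$. This is possible because $|Z|\le|V|/5$. Hence $Z$ is tight.

**Type 4.** Give $S$ the sign $+$ and $T$ the sign $-$. A pair $(s_i,t_i)$ is *at rest*, *swapped*, *raised* or *lowered* if its signs are $(+,-)$, $(-,+)$, $(+,+)$ or $(-,-)$, respectively. A leaf is *moved* if its sign differs from that of its pole. For a set $A\in\mathcal A$, give $A$ the sign $+$ and $\bar A$ the sign $-$.

Divide the pairs into $O(q)$ *bundles*. A bundle is either one large pair, or at most $\lfloor k/5\rfloor$ small pairs with the same index $a$. For each $A$ we use the following sign patterns, in which all other pairs are at rest:

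(i) raise $(A,1,a)$ and lower $(\bar A,1,a)$, and optionally swap one bundle that contains neither;

(ii) raise $(A,1,1)$ and $(A,1,2)$, and lower $(\bar A,1,1)$ and $(\bar A,1,2)$;

(iii) raise $(A,j+1,a)$ and lower $(A,j,1)$ and $(A,j,2)$, for $j<m$.

We also use the *mirror* of each pattern, which interchanges raised with lowered and $A$ with $\bar A$. In every pattern at most $k-1$ leaves are moved. Moreover, the *margin* $\sum_{\text{raised}}\alpha_i(v)-\sum_{\text{lowered}}\alpha_i(v)$ is at least $K$ at the positive inner nodes and at most $-K$ at the negative ones.

Each moved leaf exchanges its whole degree with its pole, along its pin and through the inner nodes. The unmoved leaves serve as extra capacity, as in Type 1. Writing $\chi$ for the signs, the capacities that remain between $v$ and the two poles are
$$\sigma_v=c(S,v)+\sum_i\chi(s_i)\alpha_i(v),\qquad \sigma'_v=c(T,v)-\sum_i\chi(t_i)\alpha_i(v).$$
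Their difference is twice the margin, plus a term of absolute value at most $K$. Thus $\chi(v)(\sigma_v-\sigma_v')\ge K$.

A last commodity, from $S$ to $T$, can therefore send $\min\{\sigma_v,\sigma_v'\}$ through each $v$ and also saturate every inner edge from the positive side to the negative side. The set of positive nodes is tight.

**Type 5.** Fix a colour, an index $i\le\tau$, and one of $U,W$, say $W$. Let $(X_h,Y_h)$, for $h=1,\dots,p$, be the $i$th tests of that colour. Call their selectors $x_h,y_h,x_h',y_h'$ *active*, and let $n_h=|X_h|\nu/2$ be the inner degree of each of the four.

Route from $S$ to $T$ as in Type 1, omitting the paths that use an inner edge of an active selector. Split $U$ into two parts of $\nu/2$ couples each. Send $2n_h$ from $x_h$ to $y_h$: half along $x_h,S,y_h$, and half along paths $x_h,w,u,w',y_h$ with $w\in X_h$, $w'\in Y_h$ and $u$ in the first part. Send $2n_h$ from $x_h'$ to $y_h'$ in the same way, using $T$ and the second part.

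This is possible because each $w$ has capacity $\nu/2$ to each part, and $c(u,X_h)=c(u,Y_h)$ for every $u$. There are $2p+1\le k$ commodities, and every edge is saturated.

**Lemma 7** *The instance has $\Theta(\nu)$ nodes, polynomially many scenarios and polynomially bounded integer requirements. It satisfies $z^*=\|c\|$. In the yes case, $OPT=OPT^I=\|c\|$.*

**Proof.** The size bounds follow from $3^m=\nu^{O(1)}$. The network $c$ routes every scenario, and every single node is tight. Hence every feasible network has degrees at least those of $c$, and $z^*=\|c\|$.

The routings above use only those properties of the $U\times W$ matrix that $c$ and $c^z$ share. (No set of Type 3 meets both $U$ and $W$.) They therefore apply to $c^z$ with the same requirements, and there they can be chosen integral. ■

## 4. A Lower Bound for the Optimal Objective Function Value

Let $c'$ be any feasible network for this instance. Put
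$$\Delta=c'-c,\qquad g=\|c'\|-\|c\|,\qquad G=q^2g.$$
The *excesses* $e(v)=c'(v)-c(v)$ are non-negative and sum to $2g$. Also, $\Delta\ge0$ on every pair that is not an edge of $c$. If $Z$ is tight, then $\Delta(Z,N-Z)\ge0$, that is,
$$\Delta[Z]\le \tfrac12e(Z)\le g.\tag{4}$$

By itself, (4) would allow the total capacity between two classes to change by an amount of order $\nu g$. The next lemma shows that the frame prevents this.

**Lemma 8** *For all distinct classes $C$ and $C'$, each of $\Delta[C]$, $\Delta(C,C')$, $\Delta(P,C)$, $\Delta(P',C)$ and $\Delta(P,P')$ has absolute value $O(G)$.*

**Proof.** *Pairs inside the frame.* Let $R$ be the total of $c'$ over the pairs in $F$ that are not pins. Summing (4) over the sets of Type 2 gives $R=O(qg)$. This bounds $\Delta(P,P')$.

Apply (4) to each pole together with those of its leaves whose pins have $\Delta>0$. It shows that the positive values of $\Delta$ on pins total at most $g$. For a leaf $z$, let $\Lambda(z)=\max\{0,-\Delta(\text{pin of }z)\}$. Put $G_1=R+2g=O(qg)$.

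*The inequalities of Type 4.* For $A\in\mathcal A$ and $z\in F$, define
$$E_A=\Delta[A]+\Delta[\bar A],\qquad h_A(z)=\Delta(z,\bar A)-\Delta(z,A).$$
Consider a pattern with positive inner set $A$, and let $F^+$ and $F^-$ be the positive and negative frame nodes. Tightness gives
$$0\le\Delta(A,\bar A)+\tfrac12\Delta(V,F)+\tfrac12\sum_{z\in F}\chi(z)h_A(z)+\Delta(F^+,F^-).$$
The first two terms add up to $\frac12e(V)-E_A\le g-E_A$. The last term is at most $R+g-\sum_{z\text{ moved}}\Lambda(z)$.

Regard $(S,T)$ as one more pair, always at rest. For each pair put
$$H^A_i=\tfrac12\bigl(h_A(s_i)+h_A(t_i)\bigr),\qquad J^A_i=\tfrac12\bigl(h_A(s_i)-h_A(t_i)\bigr).$$
Since $h_{\bar A}=-h_A$, passing to the mirror preserves the contribution of the raised and lowered pairs and negates that of the others. A pattern and its mirror together give
$$E_A+\sum_{z\text{ in swapped pairs}}\Lambda(z)+\Bigl|\sum_{\text{at rest}}J^A_i-\sum_{\text{swapped}}J^A_i\Bigr|\ \le\ G_1+\sum_{\text{raised}}H_i^A-\sum_{\text{lowered}}H_i^A.\tag{5}$$

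*Amplification.* Fix $A$ and put
$$x=E_A-G_1,\qquad B_{j,a}=H^A_{(A,j,a)}+H^{\bar A}_{(\bar A,j,a)},\qquad B_j=B_{j,1}+B_{j,2}.$$
Pattern (i) gives $x\le B_{1,a}$ for $a=1,2$. Pattern (iii), summed over both values of $a$ and over $A$ and $\bar A$, gives $4x\le B_{j+1}-2B_j$. Equivalently, $B_{j+1}+4x\ge2(B_j+4x)$. Iterating, we get
$$B_1+\theta x\le2^{1-m}B_m,\qquad\text{where }\theta=4-2^{3-m}\in[2,4].$$

For a small leaf $z$, (4) gives $\Delta(z,v)\le g$ for every $v\in V$. Hence
$$h_A(z)=2\Delta(z,\bar A)-e(z)+\Delta(z,F-z)\le2|V|g+G_1\le 2|V|G_1,$$
and the same bound holds for $h_{\bar A}(z)$. So $B_m\le8|V|G_1$, and the choice of $m$ gives $B_1+\theta x\le G_1$. Combining this with $x\le B_{1,1}$ and $x\le B_{1,2}$ yields
$$E_A\le2G_1\qquad\text{and}\qquad B_{1,a}\le G_1-(\theta+1)(E_A-G_1).\tag{6}$$

*The pins.* No edge of $c$ lies inside $A_0$ or $\bar A_0$, so $E_{A_0}\ge0$. For $A=A_0$, (6) therefore gives $B_{1,a}\le6G_1$. Any given bundle can be swapped in pattern (i) for at least one value of $a$. By (5), the sum of $\Lambda$ over that bundle is at most $7G_1$.

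There are $O(q)$ bundles, so $\Delta[F]\ge-O(G)$. It follows that $\Delta(V,F)=e(F)-2\Delta[F]\le O(G)$, and then that
$$\Delta[V]=\tfrac12\bigl(e(V)-\Delta(V,F)\bigr)\ge-O(G).$$

*The inner classes.* The mean of the 64 numbers $E_A$ is $\frac12\Delta[V]+\frac12\sum_C\Delta[C]\ge-O(G)$. By (6), each of them is at most $2G_1$. Hence $|E_A|=O(G)$ for all $A$, and $\Delta(A,\bar A)=E_\emptyset-E_A$ also has absolute value $O(G)$.

Taking $A=C$, $A=C'$ and $A=C\cup C'$ bounds $|\Delta(C,C')|$. The numbers $\Delta[C]$ are non-negative, and their sum is $E_\emptyset$ minus the sum of the $\Delta(C,C')$, so they are $O(G)$ too. Summing the excesses over $C$ now gives $|\Delta(C,F)|=O(G)$.

*The two halves.* By (6), we now have $B_{1,a}\le O(G)$ for every $A$. Let $J^A$ be the sum of $J^A_i$ over all pairs, and let $J_a=J^A_{(A,1,a)}+J^A_{(\bar A,1,a)}$. Apply (5) to pattern (i) without a swap, and to pattern (ii). It shows that
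$$J^A-J_1,\qquad J^A-J_2,\qquad J^A-J_1-J_2$$
all have absolute value $O(G)$. Adding the first two and subtracting the third gives $|J^A|=O(G)$.

Finally, $\Delta(P,C)-\Delta(P',C)=J^\emptyset-J^C$, while $\Delta(P,C)+\Delta(P',C)=\Delta(C,F)$. This bounds both terms. ■

A *stray pair* consists of a selector of $W$ and a node of $W$ that are not joined in $c$, or of a selector of $U$ and a node of $U$ that are not joined in $c$.

**Lemma 9** *The total of $c'$ over all stray pairs is $O(\tau g)$.*

**Proof.** Fix a colour and one of $U,W$, say $W$. For a stray pair $(x,w)$ within one block, (4) gives $c'(x,w)\le\frac12(e(x)+e(w))$. Each node lies in at most $4\tau$ such pairs, so these pairs contribute at most $4\tau g$.

Let $x_{hi}$ and $w_{hj}$ be the $i$th selector and the $j$th node of block $h$. A mixed set contains no edge of $c$. For fixed $i,j$ and uniform $\zeta$, it contains each of these nodes with probability $1/2$. For $h\ne h'$, it contains both $x_{hi}$ and $w_{h'j}$ with probability $1/4$. Averaging (4) gives
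$$\sum_{h\ne h'}c'(x_{hi},w_{h'j})\le\sum_he(x_{hi})+\sum_he(w_{hj}).$$
Summing over $i\le4\tau$ and $j\le8d$ bounds the remaining pairs by $8\tau g$. ■

**Lemma 10** *Suppose that (2) holds. Then the sum of $D(f)$ over all rows and columns $f$ of the $U\times W$ matrix of $c'$ is $O(\sqrt d\,G)$.*

**Proof.** Fix a scenario of Type 5, say on $W$. Assign *level* 0 to $P$, level 2 to $U_1\cup W_1$, level 3 to $U\cup W$, level 4 to $U_2\cup W_2$, and level 6 to $P'$. Define lengths $\ell_0$ as follows:

* a pair with an end in $F$ has length equal to the difference of its levels;
* a pair between $U$ and $W$, between $W$ and $W_1\cup W_2$, or between $U$ and $U_1\cup U_2$ has length 1;
* every other pair has length 6.

By Lemma 8, $\sum\ell_0\Delta\le O(G)$.

We obtain lengths $\ell$ from $\ell_0$ by two changes. First, stray pairs at active selectors get length 6. Second, let $\epsilon_{uh}\in\{\pm1\}$ be the sign of $c'(u,X_h)-c'(u,Y_h)$, with ties broken arbitrarily. Put $\ell(u,w)=1-\epsilon_{uh}/2$ for $w\in X_h$, and $\ell(u,w)=1+\epsilon_{uh}/2$ for $w\in Y_h$.

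Every length is at least the difference of the levels, so the distance from $S$ to $T$ is at least 6. Next consider the potential that equals
$$-1\text{ at }x_h,\qquad 0\text{ on }X_h,\qquad 1-\epsilon_{uh}/2\text{ at }u\in U,\qquad 2\text{ on }Y_h,\qquad 3\text{ at }y_h,$$
and equals 1 elsewhere. It changes by at most $\ell$ across every pair. So the distance from $x_h$ to $y_h$ is at least 4. The same argument applies to $x'_h$ and $y_h'$.

In the routing of this scenario in $c$, every path from $S$ to $T$ has length 6, every other path has length 4, and every edge is saturated. Thus $\sum\ell c$ equals the sum, over the commodities, of requirement times distance. Since $c'$ also routes the scenario, $\sum\ell\Delta\ge0$. Using $c(u,X_h)=c(u,Y_h)$, we get
$$\frac12\sum_{u\in U}\sum_{h=1}^p|c'(u,X_h)-c'(u,Y_h)|\ \le\ O(G)+5\,c'(\text{stray pairs at active selectors}).$$

Sum this over all the scenarios of Type 5 on $W$, and divide by $\tau$. Each selector of $W$ is active in exactly one of them, so the right side becomes $O(G)$ by Lemma 9. By (3), the left side is at least $\sum_{\text{rows}}D(f)/(4\sqrt d)$. The columns are treated by interchanging $U$ and $W$. ■

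**Theorem 11** *There are constants $\gamma>0$ and $n_0$ for which the following hold.*

*(i) For all $n\ge n_0$ and $k\ge5$, some instance of $k$-SNSP on $n$ nodes has $OPT\ge z^*+\gamma\Phi(n,k)$.*

*(ii) Let $k=k(n)\ge5$ be computable in time polynomial in $n$. Unless NP = RP, no randomized polynomial algorithm finds, on every instance and with probability at least $2/3$, a feasible solution of value less than $OPT+\gamma\Phi(n,k)$. The same holds for integer flows, with $OPT^I$ in place of $OPT$.*

*Both statements hold for instances with polynomially many scenarios and polynomially bounded requirements.*

**Proof.** The construction has at most $C\nu$ nodes, for a constant $C$ independent of $k$. By Lemma 1, we may pad it to any size $n\ge C\nu$. We shall always take $n=\Theta(\nu)$.

Suppose that we are in the no case, that (2) holds, and that $c'$ is integral. We have $c(U,W)=2\nu^2$. Lemmas 5, 8 and 10 therefore give $\gamma_1\nu^2=O(\sqrt d\,q^2g)$. Now $d=\Theta(\nu/p)$, $p=\Theta(\kappa)$ and $q=\Theta(1+(\log n)/k)$. Hence $g\ge\gamma\Phi(n,k)$ for a suitable constant $\gamma$.

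For (i), apply this to disjoint copies of one fixed no instance, with sign vectors satisfying (2).

For (ii), take an instance of Theorem 4, put $n=C\nu$, choose the sign vectors at random, and run the supposed algorithm. Accept if its output is an integer network that routes every scenario and has value less than $\|c\|+\gamma\Phi$. This can be checked by linear programming. By Lemma 7, a yes instance is accepted with probability at least $2/3$. By Lemma 6, a no instance is accepted with probability at most $1/5$. Thus NP $\subseteq$ BPP, which implies NP = RP. ■

## 5. The General Case

We now show how to round an arbitrary rational network $c$. The algorithm rounds each capacity at random, and then adds a star whose capacities make up for the rounding errors. It never looks at the scenarios. Variant A gives a purely additive error. Variant B takes a rational parameter $0<\varepsilon\le1$.

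**Rounding algorithm**

**Step 0:** Choose a node $o$. Let $\varphi(u,v)$ be the fractional part of $c(u,v)$. For each node $v$, define $\mu_v$ as follows.
In variant A, set $\mu_v=\lceil3\sqrt{\kappa n}\,\rceil$.
In variant B, set $\theta=\varepsilon/44$ and $\mu_v=\bigl\lceil2\theta\varphi(v)+(2\kappa+\lceil\log 200n\rceil)/\theta\bigr\rceil$.

**Step 1:** Independently for each pair, round $c(u,v)$ up with probability $\varphi(u,v)$, and down otherwise. Call the result $\tilde c$, and let $\xi=c-\tilde c$.

**Step 2:** For each $v\ne o$, add $\lceil|\xi(v)|\rceil+8\mu_v$ to the capacity of $(o,v)$.

**Step 3:** For each $v\ne o$, add a further $3\kappa$ to the capacity of $(o,v)$. Output the resulting network $\hat c$ and stop.

The analysis treats one binary digit of a potential at a time. A *labelling* $a$ assigns to each node $v$ a vector $a_v$ of non-negative integers, indexed by $\{\pm1,\dots,\pm\kappa\}$, with at least one zero entry. Let $\beta_v(a)$ be the number of binary digits in the largest entry of $a_v$, with $\beta_v(a)=0$ if $a_v=0$. Define
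$$g_a(u,v)=\min_i\bigl(a_u(i)+a_v(-i)\bigr),\qquad \Gamma_a=g_a-2g_{\lfloor a/2\rfloor}.$$
The function $\Gamma_a$ takes values in $\{0,1,2\}$. Since every label has a zero entry, $\Gamma_a(u,v)=0$ whenever $a_u=0$ or $a_v=0$.

**Lemma 12** *In either variant, with probability at least $0.99$, every labelling $a$ satisfies*
$$-\sum_{\{u,v\}}\xi(u,v)\,\Gamma_a(u,v)\le\sum_v\mu_v\beta_v(a).\tag{7}$$

**Proof.** Fix a non-zero labelling. Let $Z=\{v:a_v\ne0\}$ and $H=\sum_v\beta_v(a)$, so that $|Z|\le\min\{n,H\}$. The left side of (7) is a sum of at most $|Z|^2/2$ independent variables of mean zero, each ranging over an interval of length at most 2.

In variant A, Hoeffding's inequality bounds the probability that (7) fails by
$$\exp(-9\kappa nH^2/|Z|^2)\le\exp(-9\kappa\max\{n,H\}).$$
The number of labellings with a given $H$ is at most
$$\binom{n+H-1}{H}2^{2\kappa H}\le2^{4\kappa\max\{n,H\}}.$$
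The total probability of failure is therefore at most $\sum_{H\ge1}e^{-6H}<0.01$.

In variant B, use $e^t\le1+t+t^2$ for $0\le t\le1$. For each pair, this gives $\mathbb E\exp(-\theta\xi\Gamma_a)\le\exp(4\theta^2\varphi)$. Also, $\varphi[Z]\le\frac12\sum_{v\in Z}\varphi(v)$. By Markov's inequality, (7) fails with probability at most $(200n\,e^{2\kappa})^{-H}$. A node has at most $2^{2\kappa j}$ labels with $j$ digits. The total probability of failure is therefore at most
$$\Bigl(1+\sum_{j\ge1}(200n)^{-j}\Bigr)^n-1<0.01.\qquad■$$

**Theorem 13** *Let $k\ge1$. With probability at least $0.7$, the network $\hat c$ routes with integer flows every scenario of at most $k$ commodities that $c$ routes, and satisfies*
$$\|\hat c\|\le\|c\|+O(\sqrt\kappa\,n^{3/2})\quad\text{in variant A},$$
$$\|\hat c\|\le(1+\varepsilon)\|c\|+O\bigl(n(\kappa+\log n)/\varepsilon\bigr)\quad\text{in variant B}.$$
*For any instance of $k$-SNSP, a solution with integer flows that meets either bound, with $z^*$ in place of $\|c\|$, can be found in expected polynomial time.*

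**Proof.** Assume that (7) holds for all labellings. We verify the condition of Lemma 2 for the network obtained in Step 2.

Take $\pi:N\to\mathbb Z^\kappa$. Both sides of that condition are invariant under translation, so we may assume that $\pi_o=0$. Put $r_v=\|\pi_v\|_\infty$ and $a_v(\pm h)=r_v\mp\pi_v^h$. This is a labelling, the largest entry of $a_v$ is $2r_v$, and
$$\|\pi_u-\pi_v\|_\infty=r_u+r_v-g_a(u,v).$$

Let $a^j=\lfloor a/2^j\rfloor$. Then $g_a=\sum_{j\ge0}2^j\Gamma_{a^j}$, and
$$\sum_{j\ge0}2^j\beta_v(a^j)=\sum_{j\ge0}2^j\max\{\beta_v(a)-j,0\}\le8r_v.$$
Applying (7) to each $a^j$, we get
$$\sum_{\{u,v\}}\xi(u,v)\,\|\pi_u-\pi_v\|_\infty\le\sum_v\bigl(|\xi(v)|+8\mu_v\bigr)r_v.$$

The left side is what Step 1 removes from the right side of Lemma 2. Since $r_v=\|\pi_v-\pi_o\|_\infty$, Step 2 adds back at least this much. The network of Step 2 thus routes every scenario that $c$ routes. By Lemma 3, $\hat c$ does so with integer flows.

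It remains to bound the value. We have $\|\tilde c\|-\|c\|\le\frac12\sum_v|\xi(v)|$, and so
$$\|\hat c\|\le\|c\|+\tfrac32\sum_v|\xi(v)|+8\sum_v\mu_v+(3\kappa+1)n.$$
The variance of $\xi(v)$ is at most $\varphi(v)$. With probability at least $3/4$, therefore, $\sum_v|\xi(v)|\le4\sum_v\sqrt{\varphi(v)}$. In variant A, the bound follows from $\varphi(v)\le n$ and $\kappa\le n$. In variant B, it follows from $\sqrt{\varphi(v)}\le\theta\varphi(v)+1/\theta$ and $\sum_v\varphi(v)\le2\|c\|$.

Given an instance of $k$-SNSP, compute an optimal continuous solution $c$ by linear programming. Repeat Steps 1 and 2 until the bound on the value holds and the network routes every listed scenario. The expected number of trials is constant. The proof of Lemma 3 then constructs the integer flows. ■

Theorems 11 and 13 together give the following.

**Corollary 14** *Let $n$ be sufficiently large. For $k\ge\log n$, the largest values of $OPT-z^*$ and of $OPT^I-z^*$ over the instances of $k$-SNSP on $n$ nodes are both $\Theta(\sqrt{\min\{k,n\}}\,n^{3/2})$. For each fixed $k\ge5$, they lie between $\Omega(n^{3/2}/\log^2n)$ and $O(n^{3/2})$.*

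For $k=2,3,4$, the largest gap lies between the $\Omega(n)$ of the single-commodity problem and $O(n^{3/2})$. We do not know its order.
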